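# Tests of Moment Restrictions: Power Envelopes to All Orders and the Optimality of Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood (EL), Wasserstein projection (WP) and Hotelling's $T^2$ test a scalar moment restriction with the same limiting local power, and finer comparisons favor each of them in turn. We show that, for a bounded moment function and under a Cramér condition, the problem nevertheless has an essentially best test. Among all tests with size error and null slope $o(n^{-1/2})$, EL minimizes the Type II error probability up to a factor $1+o(1)$. This holds at local, intermediate and fixed alternatives, although in the last case the probability is exponentially small. Bartlett-corrected EL is third-order optimal, and optimality to any prescribed order is attainable from the moment values alone. Without unbiasedness, a test that divides the error of EL by a constant at a fixed alternative multiplies it by at least that constant at a mirror alternative. WP lies exactly on this frontier for every Mahalanobis cost. For one-sided alternatives we find the exact asymptotics of the nonparametric power envelope, construct one finite-sample valid test that attains it with relative error $O(n^{-1})$, and compute the remaining gap.

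## 1 Introduction

A moment restriction $\mathbb E[h(X)]=0$ can be tested by studentizing the sample moment, by reweighting the observations as in EL [20], or by transporting them as in WP [5]. For scalar $h$ the three tests agree to first order. Lin, Blanchet, Glynn and Nguyen [17] asked whether transport geometry improves power beyond that order. They computed the $n^{-1/2}$ term of the local power and found that any of the three can come first, depending on the curvature of $h$, the ground cost and the skewness of $h(X)$.

This leaves a more basic question. How powerful can a test of a moment restriction be, if it may use the sample in any way at all? An answer requires a bound over all tests, precise enough to separate procedures that agree to first order, and valid away from the null as well as near it.

Existing optimality results are coarser. At a fixed alternative and a fixed level, Canay and Otsu [7] showed that EL attains the best exponential rate for the Type II error, but so do GMM and generalized EL tests. The results of [13, 14], for exponentially small levels, also concern exponents only. Higher-order local comparisons of EL are made against particular competitors [6, 8, 15, 17]. Among all tests, first-order efficiency is known to imply second-order efficiency after calibration [4, 21], and a third-order theory exists for parametric models [22]. Finite-sample valid procedures for a bounded or nonnegative mean can be first-order efficient [18, 19, 23, 25]. Terms beyond the exponent at fixed alternatives are known for simple null hypotheses [10, 12].

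We make four contributions.

1. We prove a comparison inequality. To every order in $n^{-1/2}$, and at fixed as well as local alternatives, a test based on smooth functions of sample moments is most powerful among all tests with the same size and slope on the null (Theorem 3.1).
2. We deduce that EL is asymptotically uniformly most powerful unbiased, in the sense of ratios of Type II errors. Bartlett correction improves the order of this optimality (Theorem 3.2).
3. We determine what transport geometry changes. At fixed alternatives it multiplies the error of EL by an explicit constant. The resulting gain and loss lie on a frontier that no test of correct size can cross (Proposition 3.3 and Theorem 3.4). For vector moments, WP loses on average unless it is first-order equivalent to EL (Proposition 3.6).
4. We identify the one-sided power envelope over all valid tests, and the exact distance from it of a single test that does not depend on the alternative (Theorem 3.5).

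The proofs use classical tools: the generalized Neyman–Pearson lemma, least favorable null laws [16], exponential tilting [1, 10] and inversion of Edgeworth expansions [11]. The new ingredient is a finite signed mixture of null laws, found by interpolation, whose likelihood matches that of the alternative along the boundary of a given test.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Testing framework, large-deviation benchmark, and assumptions

Let $X_1,\dots,X_n$ be i.i.d. on a measurable space, and let $h$ be measurable with values in $[-1,1]$. Put
$$Z_i=h(X_i),\qquad H_n=n^{-1/2}\sum_iZ_i,\qquad M_j=n^{-1}\sum_iZ_i^j .$$
The null model is $\mathcal P_0=\{Q:\mathbb E_Qh=0\}$. For $Q\in\mathcal P_0$, let $\sigma^2$, $\gamma$ and $\kappa$ be the variance, skewness and kurtosis of $Z=h(X)$, and put $v=\kappa-\gamma^2-1$. The standard normal density and distribution function are $\phi$ and $\Phi$.

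A test $\psi$ is any sequence of measurable functions of $(X_1,\dots,X_n)$ with values in $[0,1]$. Its size and slope at $Q\in\mathcal P_0$, and its Type II error at $P$, are
$$\alpha_Q(\psi)=\mathbb E_Q\psi,\qquad s_Q(\psi)=\mathbb E_Q[\psi H_n]/\sigma,\qquad \beta_P(\psi)=\mathbb E_P[1-\psi].$$

Fix a level $\varrho\in(0,1)$. Except in Section 3.4, $z=\Phi^{-1}(1-\varrho/2)$. We consider four tests.

- **EL** rejects when $2\sup_\zeta\sum_i\log(1+\zeta Z_i)>z^2$.
- **BEL**, its Bartlett-corrected version [9], replaces $z^2$ by $z^2(1+\hat a/n)$, where $\hat a=M_4/(2M_2^2)-M_3^2/(3M_2^3)$.
- **$T^2$** rejects when $|t_n|>z$, where $t_n=H_n/\sqrt{M_2}$.
- **WP**, for Euclidean data, rejects when $nR_n>z^2M_2/V_n$. Here $R_n$ is the transport cost from the empirical law to $\mathcal P_0$ for the ground cost $(x-x')^\top\Sigma^{-1}(x-x')$, and $V_n=n^{-1}\sum_i(Dh\,\Sigma\,Dh^\top)(X_i)$.

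All four accept if $M_2=0$.

### 2.1 Large-deviation benchmark

For $Q\in\mathcal P_0$ and $\lambda\in\mathbb R$, define
$$dQ^\lambda=e^{\lambda h-\Lambda}\,dQ,\qquad \Lambda=\log\mathbb E_Qe^{\lambda h},\qquad \theta=\sigma\lambda,\qquad \tau=\theta\sqrt n .$$
This is a parametrization of the alternatives. Every $P$ under which $Z$ takes both signs equals $Q^\lambda$ for a unique pair $(Q,\lambda)$: solve $\mathbb E_P[Ze^{-\lambda Z}]=0$ for $\lambda$. The law $Q$ minimizes $\mathrm{KL}(\cdot\,\|P)$ over $\mathcal P_0$, and the minimum is $\Lambda$.

The benchmark of [7] is $\beta_P=e^{-n\Lambda+o(n)}$. Our aim is to determine the best $\beta_P$ up to a factor tending to one.

The slope $s_Q(\psi)$ is the derivative in $\tau$, at zero, of the power against $Q^\lambda$. An exactly unbiased level-$\varrho$ test therefore has size $\varrho$ and slope $0$ at every nondegenerate null law.

### 2.2 Assumptions

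Call a sequence $(Q_n)$ in $\mathcal P_0$ *regular* if, for every $K$,
$$\limsup_n\ \sup_{\xi\in\mathbb R^K,\ |\xi|\ge1}\Big|\mathbb E_{Q_n}\exp\Big(\mathrm i\sum_{j\le K}\xi_jZ^j\Big)\Big|<1 .$$
A fixed law is regular whenever the distribution of $Z$ has a nonzero absolutely continuous component. Indeed, the modulus is then below one for $\xi\ne0$. The contribution of that component vanishes as $|\xi|\to\infty$, by van der Corput's lemma and approximation of its density by step functions. Sequences converging in total variation to such a law are also regular.

**Assumption 2.1 (Alternatives).** $P_n=Q_n^{\lambda_n}$, where $(Q_n)$ is regular, $\lambda_n>0$ is bounded, and $\liminf_n\tau>0$.

The assumption holds whenever $\liminf\sqrt n\,\mathbb E_{P_n}h>0$ and $P_n$ converges in total variation to a law under which $Z$ takes both signs and has an absolutely continuous component. It thus covers Pitman alternatives ($\tau\asymp1$), fixed alternatives ($\tau\asymp\sqrt n$), and all rates between. Negative means are covered by changing $h$ to $-h$. The quantities $\sigma,\gamma,v$ refer to $Q_n$, and $\beta$ without a subscript means $\beta_{P_n}$.

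Competing tests will be constrained only on a small part of the null. Let $\mathcal N_n$ consist of the laws in $\mathcal P_0$ whose density with respect to $Q_n$ is $e^{g(h)}$, for a polynomial $g$ with $|g|\le n^{-1/2}\log n$ on $[-1,1]$. The departure of $\psi$ from unbiasedness is
$$\delta_n(\psi)=\sup_{Q'\in\mathcal N_n}\big\{|\alpha_{Q'}(\psi)-\varrho|+|s_{Q'}(\psi)|\big\}.$$

**Definition 2.2 (Smooth test).** Write $M=(M_1,\dots,M_K)$ and $m=\mathbb E_{Q_n}M$. A nonrandomized test $T$ is *smooth* if there are $K\ge2$, $\eta>0$ and functions $c_\pm=c_{n,\pm}$ on the ball $|M-m|\le\eta$ such that, for large $n$:

- (a) $c_\pm$ and their derivatives of each order are bounded uniformly in $n$, and $c_+(m)-c_-(m)\ge\eta$;
- (b) outside an event of $Q_n$-probability at most $e^{-cn}$, for some $c>0$, $T$ accepts exactly when $c_-(M)\le H_n\le c_+(M)$;
- (c) $T$ rejects whenever $|H_n|>n^{1/4}$.

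For a *one-sided* smooth test, delete $c_-$ and replace $|H_n|$ by $H_n$ in (c).

Smoothness is required only of the tests that we prove optimal. Their competitors are arbitrary.

## 3 Main results

### 3.1 A comparison inequality to all orders

**Theorem 3.1 (Size and slope determine attainable power).** Let Assumption 2.1 hold, let $T$ be smooth, and fix $r\ge1$. There is a constant $C$ such that, for all large $n$ and every test $\psi$,
$$\frac{\beta(\psi)}{\beta(T)}\ \ge\ 1-C\tau\,\{d_n(\psi,T)+n^{-r}\},$$
where
$$d_n(\psi,T)=\sup_{Q'\in\mathcal N_n}\big\{|\alpha_{Q'}(\psi)-\alpha_{Q'}(T)|+|s_{Q'}(\psi)-s_{Q'}(T)|\big\}.$$
If $T$ is one-sided, the slope term can be deleted.

The competitor may use derivatives of $h$, any ground cost, and even knowledge of $P_n$. Since the bound is relative, it remains informative when both errors are exponentially small.

### 3.2 Optimality of empirical likelihood

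**Theorem 3.2 (EL is asymptotically uniformly most powerful unbiased).** Let Assumption 2.1 hold. For each pair $(T,r)$ below, $\delta_n(T)=O(n^{-r})$, and for all large $n$ and every test $\psi$,
$$\frac{\beta(\psi)}{\beta(T)}\ \ge\ 1-C\tau\,\{\delta_n(\psi)+n^{-r}\}.$$

1. $T=\mathrm{EL}$ and $r=1$.
2. $T=\mathrm{BEL}$ and $r=3/2$.
3. $r$ is any positive integer and $T$ is a corrected Student test, depending only on $r$, $\varrho$ and $Z_1,\dots,Z_n$.

In particular,
$$\delta_n(\psi)=o(n^{-1/2})\quad\Longrightarrow\quad\liminf_n\ \beta(\psi)/\beta(\mathrm{EL})\ge1 .$$

The class in the last display contains EL and every exactly unbiased test. At Pitman alternatives, part 2 says that no unbiased test exceeds the power of BEL by more than $O(n^{-3/2})$.

### 3.3 Power comparison at fixed alternatives

Fix a regular $Q\in\mathcal P_0$, and define
$$k_{T^2}=0,\qquad k_{\rm EL}=\frac{2\gamma}3,\qquad k_{\rm WP}=\frac{\sigma\,\mathbb E_Q[Dh\,\Sigma\,D^2h\,\Sigma\,Dh^\top]}{(\mathbb E_Q[Dh\,\Sigma\,Dh^\top])^2}.$$
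For statements about WP, assume that $h\in C^3(\mathbb R^{d_X})$ has bounded derivatives up to order three, and that $Dh\neq0$ $Q$-almost surely.

**Proposition 3.3 (Slopes and exact error asymptotics).** Let $\psi\in\{\mathrm{WP},\mathrm{EL},T^2\}$. Uniformly on $\mathcal N_n$, its size is $\varrho+o(n^{-1/2})$ and its slope is
$$n^{-1/2}z^3\phi(z)\,(k_\psi-k_{\rm EL})+o(n^{-1/2}).\tag{1}$$
For fixed $\lambda\ne0$,
$$\beta_{Q^\lambda}(\psi)\sim\frac{\phi(z)}{|\theta|\sqrt n}\exp\Big\{-n\Lambda+|\theta|z\sqrt n+\frac{\theta z^2(\gamma-k_\psi)}2+\frac{\theta^2z^2v}8\Big\}.\tag{2}$$

Hence
$$\frac{\beta_{Q^\lambda}(\mathrm{WP})}{\beta_{Q^\lambda}(\mathrm{EL})}\longrightarrow\exp\Big\{-\frac{\theta z^2}2(k_{\rm WP}-k_{\rm EL})\Big\}.\tag{3}$$

The difference $k_{\rm WP}-k_{\rm EL}$ is the quantity that governs the local ranking in [17, Proposition 3.8]. By (1), it measures the bias of WP. By (3), it acts at fixed alternatives through a constant factor, evaluated at the projection $Q$, and the factors at $Q^\lambda$ and $Q^{-\lambda}$ are reciprocal. The next theorem shows that no test obtains a better exchange.

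**Theorem 3.4 (The two-sided frontier).** Fix $\lambda>0$. Let $\psi$ be any test with $\sup_{Q'\in\mathcal N_n}\alpha_{Q'}(\psi)\le\varrho+o(n^{-1/2})$, and put $R_\pm=\beta_{Q^{\pm\lambda}}(\psi)/\beta_{Q^{\pm\lambda}}(\mathrm{EL})$. For every $q>0$,
$$\liminf_n\ (R_+/q+qR_-)\ge2 .$$
Thus $R_+\to q$ forces $\liminf R_-\ge1/q$. Every point $(q,1/q)$ is attained by such a test.

No unbiasedness is assumed here. Changing the ground cost can only move WP along the frontier, and its slope vanishes to order $n^{-1/2}$ exactly at the point $(1,1)$ occupied by EL.

### 3.4 The one-sided power envelope

In this subsection $\varrho<1/2$ and $z=\Phi^{-1}(1-\varrho)$. The envelope is
$$\beta_n^\star(P)=\inf\{\beta_P(\psi):\ \alpha_{Q'}(\psi)\le\varrho\text{ for all }Q'\in\mathcal P_0\}.$$
The infimum allows a different test for each $P$.

**Theorem 3.5 (An asymptotically uniformly most powerful valid test).** For each integer $r\ge3$ there is a test $\psi^\star$, depending only on $r$, $\varrho$ and $Z_1,\dots,Z_n$, such that $\mathbb E_P\psi^\star\le\varrho$ for every $n$ and every $P$ with $\mathbb E_Ph\le0$. Under Assumption 2.1 it has the following properties.

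1. Its distance from the envelope is
$$\frac{\beta(\psi^\star)}{\beta_n^\star(P_n)}=1+(1+o(1))\,\frac{z^2v^2}{64\,n^2}\cdot\frac{\tau\,\phi(z-\tau)}{\Phi(z-\tau)} .\tag{4}$$
2. At a fixed alternative $P=Q^\lambda$,
$$\beta_n^\star(P)\sim\frac{\phi(z)}{\theta\sqrt n}\exp\Big\{-n\Lambda+\theta z\sqrt n+\frac{\theta\gamma(z^2-1)}6+\frac{\theta^2z^2v}8\Big\}.\tag{5}$$
3. Fix any sufficiently large $K$. Let $\mathbf p=(p_2,\dots,p_K)$ be the orthonormal polynomials of $Z$ under $Q_n$ of degrees $2,\dots,K$. Put $dP_{n,t}\propto\exp\{n^{-1/2}t\cdot\mathbf p(h)\}\,dP_n$ for $t\in[-1,1]^{K-1}$. For every level-$\varrho$ test $\psi$,
$$\beta_{P_{n,t}}(\psi)\ge(1-n^{1-r})\,\beta_{P_{n,t}}(\psi^\star)$$
outside a set of $t$ of Lebesgue measure $O(n^{-1/16})$.

At a fixed alternative, the relative gap in (4) is asymptotic to $\theta^2z^2v^2/(64n)$. At a Pitman alternative, the envelope exceeds the power of $\psi^\star$ by $z^2v^2\tau\phi(z-\tau)/(64n^2)$ to leading order. Tailoring a valid test to the alternative therefore gains nothing at orders $n^{-1/2}$, $n^{-1}$ or $n^{-3/2}$. Part 3 shows that any gain of polynomial order is confined to a vanishing fraction of the nearby alternatives.

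Without its last term, the exponent in (5) is the classical one for testing the simple null $Q$ [10]. Protection against the whole nonparametric null thus costs exactly the factor $e^{\theta^2z^2v/8}$.

### 3.5 Vector moment restrictions

Let $\mathbf h$ be bounded and $\mathbb R^d$-valued, with mean zero and nonsingular covariance under $Q$. Normalize the covariance to be $I$, which changes neither EL nor WP. Fix $\lambda>0$. For a unit vector $e$, let $dP_e=\exp(\lambda e\cdot\mathbf h-\Lambda_e)\,dQ$, with $\Lambda_e$ the normalizing constant. Define $g_n(\psi,e)$ by
$$\beta_{P_e}(\psi)=\exp\{-n\Lambda_e+\lambda\sqrt n\,g_n(\psi,e)\},$$
and let $\bar g_n(\psi)$ be its average over the unit sphere.

**Proposition 3.6.** Let $\chi^2$ be the $(1-\varrho)$-quantile of $\chi^2_d$. Every test with $\limsup\alpha_Q(\psi)\le\varrho$ satisfies $\liminf\bar g_n(\psi)\ge\chi$, and $\bar g_n(\mathrm{EL})\to\chi$.

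Suppose that WP has its usual first-order form $nR_n=H_n^\top V^{-1}H_n+o_p(1)$ under $Q$ [5, 17], with a consistent critical value. Then $\liminf\bar g_n(\mathrm{WP})>\chi$ unless $V$ is a multiple of $I$.

Harsha, Ravi and Koch [12] found, for a simple null on a finite alphabet, that a non-invariant divergence can improve the $\sqrt n$ term in some directions. Proposition 3.6 shows that, for moment restrictions, such gains are outweighed on average.

## 4 Discussion

### 4.1 Why a best test exists

After a change of measure to $Q$, the Type II error comes from a layer of width $1/\tau$ along the acceptance boundary, in standardized coordinates. This width is at least of order $n^{-1/2}$. Because the null is linear in the distribution, the boundary bends only by $O(n^{-1})$. At the scale of the layer it is therefore nearly a hyperplane, and hyperplanes are Neyman–Pearson boundaries. The squared ratio of the two scales gives the order $\tau^2/n^2$ in (4).

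### 4.2 Scope

The lower bounds use only perturbations of $Q_n$ by exponentials of polynomials in $h$. When $h$ and the density of $Q_n$ are smooth, they therefore remain true if validity is required only for smooth densities.

Some restriction on tails is necessary, since otherwise no valid test has nontrivial power [2]. We treat bounded $h$. This includes the fairness restriction of [17] but not its quadratic examples. The optimality statements of Sections 3.1–3.4 exclude discrete alternatives, although $\psi^\star$ is valid under discrete nulls. The level is fixed throughout. The test $\psi^\star$ establishes attainability, and we make no claim about its power in small samples.

## 5 Conclusions

For a bounded scalar moment restriction, the size and slope of a test limit its power to every order, and smooth tests based on the moment values reach that limit. EL has the correct size and slope through order $n^{-1/2}$. This makes its Type II error asymptotically minimal among unbiased tests, even at fixed alternatives. The gains of WP over EL come from bias and are exactly offset at the mirror alternative.

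---

# Supplementary Material

## S1 Notation and preliminary lemmas

Write $\varepsilon=n^{-1/2}$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Constants never depend on $n$ or on the competing test $\psi$.

Consider a law of $Z$ on $[-1,1]$, with any mean. Let $m=\mathbb EM$, and let $f$ be the characteristic function of $(Z,\dots,Z^K)$. We use the condition
$$|f(\xi)|\le1-\eta\qquad\text{for }1\le|\xi|\le n^\nu .\tag{C}$$
For regular $(Q_n)$, it holds for large $n$ throughout $\mathcal N_n$, with $\eta$ depending on $K$ but not on $\nu$. Iterating the inequality $1-|f(2\xi)|^2\le4(1-|f(\xi)|^2)$ shows that (C) implies
$$1-|f(\xi)|^2\ge\eta|\xi|^2/4\qquad(|\xi|\le1).\tag{S.1}$$
So the covariance of $(Z,\dots,Z^K)$ is bounded below. The orthonormal polynomials $p_1,\dots,p_K$, taken with positive leading coefficients, therefore have bounded coefficients. Put
$$S=(x,y)=\varepsilon\sum_i\big(p_1(Z_i),\mathbf p(Z_i)\big)\in\mathbb R\times\mathbb R^{K-1}.$$
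Then $M=m+\varepsilon\Gamma S$, where $\Gamma$ is the Cholesky factor of that covariance. By Hoeffding's inequality, $S$ is uniformly sub-Gaussian. Under a null law,
$$H_n=\sigma x,\qquad M_2=\sigma^2\{1+\varepsilon(\gamma x+\sqrt v\,y_1)\}.\tag{S.2}$$

The first lemma is a version of the classical Edgeworth expansion [3]. We include the proof because (C) covers only a finite range of frequencies.

**Lemma S1.** Fix $K$, $A$ and $r$. There is $\nu$, depending only on $A$ and $r$, such that the following holds for each $\eta>0$, uniformly under (C). Let $\mathcal R\subset\{|S|\le\log n\}$ be cut out by boundedly many graphs $x=b(y)$ of bounded slope. Let $g$ and its Lipschitz constant be bounded by $n^A$ on $\mathcal R$. Then
$$\mathbb E[g(S);\mathcal R]=\int_{\mathcal R}g\,\Big\{1+\sum_{j=1}^\nu\varepsilon^j\pi_j\Big\}\phi_K+O(n^{-r}).$$
Here $\phi_K$ is the standard normal density on $\mathbb R^K$. The Edgeworth polynomial $\pi_j$ has the parity of $j$, and its coefficients are smooth functions of finitely many moments. In particular, for $g\ge0$,
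$$\mathbb E[g(S);\mathcal R]=(1+o(1))\int_{\mathcal R}g\,\phi_K+O(n^{-r}).\tag{S.3}$$

*Proof.* Sandwich $g1_{\mathcal R}$ between Lipschitz functions that differ only within distance $n^{-A-r-1}$ of $\partial\mathcal R$. After enlarging $A$, we may assume that $g$ is Lipschitz on $\mathbb R^K$ and supported in $\{|S|\le1+\log n\}$.

Convolve $g$ with a Gaussian of standard deviation $n^{-A-r}$. This changes both sides by $O(n^{-r})$. The Fourier transform of the result is at most $Cn^A(\log n)^K\exp(-|\xi|^2n^{-2A-2r}/2)$.

Take an integer $\nu\ge2(A+r)$ and apply Fourier inversion. For $|\xi|\le\log n$, Taylor expansion of the cumulant generating function shows that the characteristic function of $S$ and the transform of the Edgeworth density differ by $\varepsilon^{\nu+1}$ times a power of $\log n$. For $\log n\le|\xi|\le n^\nu$, both are negligible, by (S.1) and (C). For $|\xi|>n^\nu$, the transform of the smoothed $g$ has negligible integral.

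Finally, the factor in braces is $1+o(1)$ uniformly on $\mathcal R$, which gives (S.3). ∎

For even $K$, let $\mathcal D_K$ be the open set of vectors $(m_1,\dots,m_K)$ whose Hankel matrix $(m_{i+j})_{0\le i,j\le K/2}$, with $m_0=1$, is positive definite. Under (C), $m$ stays in a compact subset of $\mathcal D_K$. Put $\sigma^2(M)=M_2-M_1^2$ and $U=\sqrt n(M_1-m_1)$. The next lemma is the usual inversion of an Edgeworth expansion [11].

**Lemma S2 (Calibration).** Fix an integer $r$. There are $K$ and $\nu$, depending only on $r$, for which the following hold uniformly under (C), for each $\eta>0$. The thresholds are polynomials in $\varepsilon$ whose coefficients are smooth on $\mathcal D_K$ and do not depend on $\eta$.

1. For any positive smooth function $z(M)$ of $\sigma^2(M)$, there is $c=z(M)\sigma(M)+O(\varepsilon)$ with $\mathbb P\{U>c(M)\}=1-\Phi(z(m))+O(n^{-r})$.
2. For $z=\Phi^{-1}(1-\varrho/2)$, there are $c_\pm=\pm z\sigma(M)+O(\varepsilon)$ such that $T=1\{U\notin[c_-(M),c_+(M)]\}$ satisfies $\mathbb ET=\varrho+O(n^{-r})$ and $\mathbb E[TU]=O(n^{-r})$.

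*Proof.* For thresholds of this form, the implicit function theorem solves $\sigma x=c(m+\varepsilon\Gamma S)$ for $x$. The solution has a Taylor expansion in $\varepsilon$ with coefficients polynomial in $y$ and smooth in the moments. By Lemma S1, $\mathbb ET$ and $\mathbb E[TU]/\sigma$ then have expansions in powers of $\varepsilon$ whose coefficients are smooth functions of finitely many moments.

The terms of order zero are correct. Adding $\varepsilon^j\sigma(M)d_\pm(M)$ to $c_\pm$ changes the pair $(\mathbb ET,\mathbb E[TU]/\sigma)$ by
$$\varepsilon^j\phi(z)\big(d_-(m)-d_+(m),\ -z\{d_+(m)+d_-(m)\}\big)+O(\varepsilon^{j+1}).$$
This linear map of $(d_+,d_-)$ is invertible. After enlarging $K$, we can thus choose smooth $d_\pm$ that cancel both terms of order $j$. Do this for $j=1,\dots,2r-1$. Part 1 is the same argument with one threshold and one equation. ∎

## S2 Proof of Theorem 3.1

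We change measure, estimate the error of $T$, construct a signed mixture of null likelihoods, and check that it separates acceptance from rejection.

Write $Q=Q_n$ and $\mathbb E=\mathbb E_Q$. For later use we treat the alternatives $P_{n,t}$ of Theorem 3.5, uniformly over bounded $t$. Theorem 3.1 is the case $t=0$.

### Step 1: change of measure

Enlarge the exceptional event in Definition 2.2 to an event $\mathcal E$ containing $\{\varepsilon|S|>\eta'\}$, for a small $\eta'>0$. Its probability is still exponentially small. The function $\sigma x-c_\pm(m+\varepsilon\Gamma S)$ has $x$-derivative $\sigma+O(\varepsilon)$. So, off $\mathcal E$, $T$ accepts exactly when
$$b_-(y)\le x\le b_+(y),\qquad b_\pm(y)=B_\pm(\varepsilon y),$$
where $B_\pm$ have uniformly bounded derivatives of each order on a fixed ball. Put
$$b_0=b_+(0),\qquad u_0=t+\tau\nabla b_+(0),\qquad L=e^{\tau(x-b_0)+t\cdot y},\qquad I(\psi)=\mathbb E[(1-\psi)L].$$
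Since $\tau\varepsilon=\theta$ is bounded, so is $u_0$. The likelihood ratio of $P_{n,t}$ to $Q$ for the sample is proportional to $L$, so ratios of Type II errors equal ratios of $I$. For $t=0$,
$$\beta(\psi)=e^{-n\Lambda+\tau b_0}I(\psi).\tag{S.4}$$

Call $\mathcal B=\{|S|\le\log n\}\setminus\mathcal E$ the *bulk*. On $\mathcal E$, property (c) gives $(1-T)L\le\exp(Cn^{3/4})$. Off $\mathcal E$, $(1-T)L\le e^{C|y|}$. Hence, for each $C'$,
$$\mathbb E\big[(1-T)L+e^{C'|S|};\ \mathcal B^c\big]\quad\text{is negligible.}\tag{S.5}$$

For bounded $u\in\mathbb R^{K-1}$, define a null law by
$$dQ_u\propto\exp\{\varepsilon a(u)p_1(h)+\varepsilon u\cdot\mathbf p(h)\}\,dQ,$$
with $a(u)$ chosen so that $\mathbb E_{Q_u}h=0$. By the implicit function theorem, $\varepsilon a(u)$ is a function of $\varepsilon u$ with uniformly bounded derivatives. Its value and gradient vanish at zero, because $p_1$ is orthogonal to $1$ and to $\mathbf p$. Therefore $Q_u\in\mathcal N_n$ for large $n$, and
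$$\frac{dQ_u^{\otimes n}}{dQ^{\otimes n}}=\frac{e^{a(u)x+u\cdot y}}{\omega(u)},\qquad a(u)=O(\varepsilon|u|^2),\qquad\omega(u)=e^{|u|^2/2}(1+O(\varepsilon)).\tag{S.6}$$

### Step 2: the error of a smooth test

Let $\Delta=b_+(0)-b_-(0)$, with $\Delta=\infty$ in the one-sided case. It is bounded below by property (a). Apply (S.5) and (S.3), and substitute $x=b_+(y)-w$. Uniformly on the bulk,
$$L=(1+o(1))e^{-\tau w+u_0\cdot y},\qquad\phi(x)=(1+o(1))\phi(b_0-w).$$
The upper limit of $w$ is $\Delta+o(1)$. Thus
$$I(T)=(1+o(1))\,e^{|u_0|^2/2}\int_0^\Delta e^{-\tau w}\phi(b_0-w)\,dw\ \asymp\ 1/\tau.\tag{S.7}$$

### Step 3: interpolation by null likelihoods

Fix an integer $N\ge8(r+2)$. Put $\mu=n^{-1/8}$ and $J=\{0,\dots,N\}^{K-1}$. For $j\in J$, let $u_j=u_0+\mu j$. We choose weights in
$$G=\sum_{j\in J}(w_j+w_j'x)\,e^{a(u_j)x+u_j\cdot y},$$
with $w_j'=0$ in the one-sided case. Set $\bar y=\mu y$ and divide by $e^{u_0\cdot y}$:
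$$\tilde L=e^{\tau(x-b_0-\nabla b_+(0)\cdot y)},\qquad\tilde G=\sum_j(w_j+w_j'x)\,e^{a(u_j)x+j\cdot\bar y}.$$

The following estimates hold for functions of $\bar y$ on the unit ball, together with their derivatives of each fixed order:
$$\begin{aligned}
b_\pm(y)&=b_\pm(0)+O(n^{-3/8}),\\
\tilde L(b_+(y),y)&=1+O(n^{-1/4}),\\
\tilde L(b_-(y),y)&=e^{-\tau\Delta}+O(n^{-3/8}).
\end{aligned}\tag{S.8}$$
The first holds because $\varepsilon/\mu=n^{-3/8}$. In the second, the exponent is $\tau$ times a second-order Taylor remainder of $B_+$, so it is $O(\tau\varepsilon^2/\mu^2)=O(n^{-1/4})$. In the third, the exponent is $-\tau\Delta+O(\tau\varepsilon/\mu)$, and every power of $\tau$ is dominated by $e^{\tau\Delta/2}$.

Impose the linear equations
$$\partial_{\bar y}^{\,i}\big[(\tilde G-\tilde L)(b_\pm(y),y)\big]_{\bar y=0}=0,\qquad i\in J,$$
using only the sign $+$ in the one-sided case. There are as many equations as unknowns. Let $\mathsf V=(j^i)_{i,j\in J}$, which is a tensor power of an invertible Vandermonde matrix. By (S.6) and (S.8), the matrix of the system is within $O(n^{-3/8})$ of
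$$\mathsf V\otimes\begin{pmatrix}1&b_+(0)\\1&b_-(0)\end{pmatrix},$$
or of $\mathsf V$ in the one-sided case. So the system has a bounded solution.

In the one-sided case, the right side is within $O(n^{-1/4})$ of the column $j=0$ of $\mathsf V$. Hence
$$w_0=1+O(n^{-1/4}),\qquad w_j=O(n^{-1/4})\quad(j\ne0).\tag{S.9}$$

Along each boundary, all Taylor coefficients of $\tilde G-\tilde L$ of degree at most $N$ now vanish, and the derivatives of order $N+1$ are bounded. For $|y|\le\log n$ this gives
$$|(\tilde G-\tilde L)(b_\pm(y),y)|\le C(\mu\log n)^{N+1}\le n^{-r-1}.\tag{S.10}$$

### Step 4: the sign of $L-G$

Fix $y$ with $|y|\le\log n$, and let $|x|\le\log n$. Let $\ell(x)$ be the affine function that agrees with $\tilde L$ at $b_\pm(y)$. In the one-sided case, let it be the constant that agrees with $\tilde L$ at $b_+(y)$. Let $d(x)$ be the distance from $x$ to the nearest of these endpoints.

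The function $\tilde L-\ell$ is nonpositive where $T$ accepts and nonnegative where it rejects. Moreover,
$$|\tilde L-\ell|\ge c\,d(x)/\log n.\tag{S.11}$$
In the one-sided case this follows from $|e^{\tau w}-1|\ge c\min(|w|,1)$. In the two-sided case $\tilde L-\ell$ is convex and vanishes at both endpoints. At their midpoint it equals
$$-\tfrac12\tilde L(b_+(y),y)\big(1-e^{-\tau(b_+(y)-b_-(y))/2}\big)^2\le-c,$$
and convexity gives (S.11).

In the two-sided case $\partial_x^2\tilde G=O(\varepsilon)$, and in the one-sided case $\partial_x\tilde G=O(\varepsilon)$. With (S.10), the interpolation error formula gives
$$|\tilde G-\ell|\le n^{-r}+C\varepsilon\,d(x)\log n.$$
The last term is smaller than the right side of (S.11). Therefore, on the bulk, every test satisfies
$$(\psi-T)(L-G)\le n^{-r}e^{u_0\cdot y}.$$
Off the bulk, the left side is at most $(1-T)L+|G|$, which is covered by (S.5).

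Take expectations and use (S.6). With a subscript $j$ denoting evaluation at $Q_{u_j}$,
$$I(T)-I(\psi)\le\sum_j\omega(u_j)\Big\{w_j[\alpha_j(\psi)-\alpha_j(T)]+w_j'\frac{\sigma_j}\sigma[s_j(\psi)-s_j(T)]\Big\}+O(n^{-r}).\tag{S.12}$$
Dividing by (S.7) proves the theorem. ∎

## S3 Proofs of Theorem 3.2 and Proposition 3.3

### S3.1 A common calculation

Consider a smooth two-sided test whose thresholds are smooth in $(M,\varepsilon)$ and have the form
$$c_\pm=\sqrt{M_2}\,\{\pm z-\varepsilon z^2k(M)/2+O(\varepsilon^2)\}.\tag{S.13}$$
Put $k=k(m)$. By (S.2),
$$b_\pm(y)=\pm z+\frac\varepsilon2\big\{z^2(\gamma-k)\pm z\sqrt v\,y_1\big\}+O\big(\varepsilon^2(1+|y|^2)\big).\tag{S.14}$$

Its size and slope have expansions in powers of $\varepsilon$, as in Lemma S2. The marginal Edgeworth density of $x$ begins with $\phi(x)\{1+\varepsilon\gamma(x^3-3x)/6\}$. The terms in $y_1$ integrate to zero at order $\varepsilon$. The two remaining endpoint shifts cancel in the size, which is therefore $\varrho+O(\varepsilon^2)$.

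For the slope, use $\mathbb Ex=0$ and $\int_{-z}^zx(x^3-3x)\phi(x)\,dx=-2z^3\phi(z)$:
$$\begin{aligned}s_Q(T)=-\mathbb E[x(1-T)]&=-\varepsilon z^3\phi(z)\{-\gamma/3+\gamma-k\}+O(\varepsilon^2)\\&=\varepsilon z^3\phi(z)(k-2\gamma/3)+O(\varepsilon^2).\end{aligned}\tag{S.15}$$
The same calculation applies uniformly to each law in $\mathcal N_n$, with its own moments.

At a fixed alternative with $\lambda>0$, we have $u_0=\theta z\sqrt v\,e_1/2+O(\varepsilon)$, where $e_1$ is the first coordinate vector. The integral in (S.7) is asymptotic to $\phi(z)/\tau$. Then (S.4) and (S.14) give formula (2) with $k_\psi=k$. Changing $h$ to $-h$ gives the case $\lambda<0$. Taking $k=0$ proves Proposition 3.3 for $T^2$.

### S3.2 Empirical likelihood

Take $\zeta=M_1/2$ and use $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. This shows that the EL statistic is at least $H_n^2/2$. Also $\hat a\le n/2$. So EL and BEL accept only if $|H_n|\le2z$.

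Suppose $|H_n|\le2z$ and $|M-m|\le\eta$, with $\eta$ small. The maximizing $\zeta$ is then $O(\varepsilon)$, and Taylor expansion of the logarithm gives
$$2\sup_\zeta\sum_i\log(1+\zeta Z_i)=\sum_{j=2}^5\varepsilon^{j-2}\rho_j(M)H_n^j+O(\varepsilon^4),\tag{S.16}$$
where the $\rho_j$ are smooth, $\rho_2=1/M_2$ and $\rho_3=2M_3/(3M_2^3)$.

Equate the sum to the critical value. The two solutions have the form (S.13), with $k(M)=2M_3/(3M_2^{3/2})$. Moving them inward and outward by $C\varepsilon^4$ gives two smooth tests that sandwich EL, or BEL. Off $\{|M-m|\le\eta\}$, we define both to agree with the original test. By Lemma S1, their sizes and slopes differ from those of the original test by $O(\varepsilon^4)$.

Section S3.1 now proves Proposition 3.3 for EL, and gives $\delta_n(\mathrm{EL})=O(\varepsilon^2)$.

For BEL, the sum in (S.16), the critical value and the Edgeworth density are all invariant under $(\varepsilon,S)\mapsto(-\varepsilon,-S)$, while $x$ changes sign. So the slope has no term of order $\varepsilon^2$. Its term of order $\varepsilon$ vanishes by (S.15). The size has no term of order $\varepsilon^2$, because $\kappa/2-\gamma^2/3$ is the Bartlett factor for a mean [9]. Thus $\delta_n(\mathrm{BEL})=O(\varepsilon^3)$.

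Apply Theorem 3.1 to the sandwiching test with the larger acceptance region. Its Type II error is at least that of EL, or BEL, and $d_n(\psi,T)\le\delta_n(\psi)+\delta_n(T)$. This proves parts 1 and 2 of Theorem 3.2.

For part 3, use the test of Lemma S2(2) with $H_n$ in place of $U$, rejecting also when $M\notin\mathcal D_K$ or $|H_n|>n^{1/4}$. It is smooth and has $\delta_n=O(n^{-r})$, so Theorem 3.1 applies. ∎

### S3.3 Wasserstein projection

We need a deterministic form of the expansion in [17, Theorem 3.1]. After a linear change of variables, $\Sigma=I$.

If $V_n<v_0$, at least half of its summands are below $2v_0$. Since $Dh\ne0$ almost surely, we can choose $0<v_0<\mathbb E_QV_n/2$ so that this event has $Q^\lambda$-probability at most $e^{-n(\Lambda+1)}$. It can then be ignored in (2).

On $\{V_n\ge v_0\}$, the bound $R_n\ge M_1^2/\sup|Dh|^2$ shows that WP accepts only if $H_n$ is bounded. For small $\zeta$, the following minimization is strongly convex, and uniformly in $X_i$,
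$$\inf_{x'}\{\zeta h(x')+|x'-X_i|^2\}=\Big(\zeta h-\frac{\zeta^2}4|Dh|^2+\frac{\zeta^3}8Dh\,D^2h\,Dh^\top\Big)(X_i)+O(\zeta^4).$$
For bounded $H_n$, the average over $i$ has a stationary point at $\zeta=2M_1/V_n+O(\varepsilon^2)$. There the minimizers satisfy the moment restriction, so by weak duality the stationary value equals $R_n$. Consequently, when $M_2\ge\sigma^2/2$,
$$\frac{V_n}{M_2}\,nR_n=t_n^2+\varepsilon\hat k\,t_n^3+O(\varepsilon^2),$$
where $\hat k$ is the empirical version of $k_{\rm WP}$ and is bounded.

Outside an event of negligible probability, uniformly on $\mathcal N_n$, we have $\hat k=k_{\rm WP}+O(\varepsilon\log n)$. There WP is sandwiched between the tests that accept when
$$|t_n+\varepsilon z^2k_{\rm WP}/2|\le z\pm C\varepsilon^2\log n.$$
Section S3.1 applies to both and gives the size and (1). It also gives (2) for both, since $\tau\varepsilon^2\log n\to0$.

It remains to bound the contribution of the exceptional event to $I(\mathrm{WP})$ on $\{V_n\ge v_0\}$. On $\mathcal E$, boundedness of $H_n$ suffices, as in (S.5). Off $\mathcal E$, acceptance implies $|t_n|\le z+C\varepsilon$, and hence $L\le e^{C(1+|y|)}$. By the Cauchy–Schwarz inequality the contribution is negligible. ∎

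## S4 Proof of Theorem 3.4

Choose $k$ with $\exp\{-\theta z^2(k-k_{\rm EL})/2\}=q$. Let $T$ accept when $|t_n+\varepsilon z^2k/2|\le z$. By Section S3.1, its size is $\varrho+O(\varepsilon^2)$ on $\mathcal N_n$, and its pair $(R_+,R_-)$ tends to $(q,1/q)$. This proves attainment.

Put
$$L_\pm=e^{\pm\tau(x-b_\pm(0))},\qquad I_\pm(\psi)=\mathbb E[(1-\psi)L_\pm],\qquad u=\tfrac12\theta z\sqrt v\,e_1,\qquad G=e^{a(u)x+u\cdot y}.$$
The two boundaries in (S.14) have opposite gradients to leading order, so the same null law $Q_u$ serves for both alternatives. Precisely, on the bulk,
$$L_\pm/G=\exp\{\pm\tau(x-b_\pm(y))+O(\varepsilon\log^2n)\}.$$
At each point one of these two ratios is at most $e^{-c\tau}$. Hence $(\psi-T)(L_++L_--G)\le0$, except within distance $C\varepsilon\log^2n/\tau$ of a boundary. There it is at most $C\varepsilon G\log^2n$.

By (S.3), and by (S.5) applied to $h$ and $-h$,
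$$I_+(T)+I_-(T)-I_+(\psi)-I_-(\psi)\le\omega(u)\{\alpha_{Q_u}(\psi)-\alpha_{Q_u}(T)\}+o(1/\tau)\le o(1/\tau).$$
By (S.7), both $I_\pm(T)$ are asymptotic to $e^{|u|^2/2}\phi(z)/\tau$. Therefore
$$\frac{I_+(\psi)}{I_+(T)}+\frac{I_-(\psi)}{I_-(T)}\ge2-o(1).$$
The two ratios are $(1+o(1))R_+/q$ and $(1+o(1))qR_-$. ∎

## S5 Proof of Theorem 3.5

### S5.1 Construction and exact level

Take $c$, $K$ and $\nu$ from Lemma S2(1), with $r+1$ in place of $r$ and $z(M)\equiv z$. Let $\hat f$ be the empirical version of $f$. Given $\eta>0$, reject if $H_n>n^{1/4}$, or if
$$\sup_{1\le|\xi|\le n^\nu}|\hat f(\xi)|\le1-2\eta,\qquad M\in\mathcal D_K,\qquad H_n>c(M)+n^{-r}.\tag{S.17}$$

Let $\mathbb E_Ph\le0$, so that $H_n\le U$. The event $H_n>n^{1/4}$ has probability at most $e^{-\sqrt n/2}$.

- If $P$ satisfies (C), Lemma S2 and (S.3) bound the probability of (S.17) by $\varrho-c'n^{-r}+O(n^{-r-1})$, with $c'>0$.
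- If $P$ violates (C) at some $\xi$, Hoeffding's inequality at that $\xi$ bounds the probability of the first condition in (S.17) by $e^{-n\eta^2/2}$.

So the level is at most $\varrho$ for all $n\ge n_0(\eta)$, uniformly in $P$. Let $\eta_n\downarrow0$ so slowly that $n\ge n_0(\eta_n)$ for all large $n$, and never reject at the remaining sample sizes. This defines $\psi^\star$.

Along a regular sequence, the first condition in (S.17) fails with probability at most $e^{-cn}$. This follows from Hoeffding's inequality on a net of polynomial size, since $f$ and $\hat f$ are $\sqrt K$-Lipschitz. Hence $\psi^\star$ is a one-sided smooth test, with size $\varrho+O(n^{-r})$ on $\mathcal N_n$.

By (S.2), its boundary is $b(y)=B(\varepsilon y)$, where
$$B(w)=z(1+\sqrt v\,w_1)^{1/2}+O(\varepsilon),\tag{S.18}$$
together with all derivatives.

### S5.2 Upper bound on the gap

The equation $u=\tau\nabla b(u)$ has a bounded solution, by contraction, because $\tau\nabla^2b=O(\varepsilon)$. It satisfies $u=O(\tau\varepsilon)$ and $u=u_0+O(\varepsilon)$. By (S.6), $a(u)/\tau=O(\varepsilon^2)$.

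A Neyman–Pearson test of $Q_u$ against $P_n$ has the form $\psi^0=1\{x>\ell(y)\}$, where $\ell$ is affine with gradient
$$u/(\tau-a(u))=\nabla b(u)+O(\varepsilon^3).$$
Choose its intercept so that $\ell(u)=b(u)-\varepsilon^2zv/8$. By (S.18),
$$b(y)-\ell(y)=-\frac{\varepsilon^2zv}8\{(y_1-u_1)^2-1\}+O\big(\varepsilon^3(1+|y|^3)\big).\tag{S.19}$$

Let $G$ be the constant multiple of $e^{a(u)x+u\cdot y}$ that equals $L$ on $x=\ell(y)$. Then $L/G=e^{(\tau-a(u))(x-\ell(y))}$, and $G=(1+o(1))e^{u\cdot y}$ on the bulk. Define
$$D(\psi)=\mathbb E[(\psi^0-\psi)(L-G)]\ge0 .$$
For every test $\psi$,
$$I(\psi^\star)-I(\psi)=D(\psi^\star)-D(\psi)+\mathbb E[G]\,\{\alpha_{Q_u}(\psi)-\alpha_{Q_u}(\psi^\star)\}.\tag{S.20}$$

The integrand of $D(\psi^\star)$ is at most $G+(1-\psi^\star)L$, so by (S.5) only the bulk matters. There it is supported between the graphs of $\ell$ and $b$, where it equals $(1+o(1))\tau|x-\ell(y)|e^{u\cdot y}$. By (S.3) and (S.19),
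$$\begin{aligned}D(\psi^\star)&\sim\frac{\tau\phi(z)}2\int(b-\ell)^2e^{u\cdot y}\phi_{K-1}(y)\,dy\\&\sim e^{|u|^2/2}\,\frac{\tau\phi(z)z^2v^2}{64\,n^2}.\end{aligned}\tag{S.21}$$
Here the integral is over $|y|\le\log n$, and we used that a $\chi_1^2$ variable has variance $2$. By (S.7),
$$I(\psi^\star)\sim e^{|u|^2/2}\,\phi(z)\,\Phi(z-\tau)/\phi(z-\tau).\tag{S.22}$$

For a valid $\psi$, (S.20) gives $I(\psi^\star)-I(\psi)\le D(\psi^\star)+O(n^{-3})$. The ratio of (S.21) to (S.22) tends to zero and is the expression in (4). This proves the upper bound in (4).

### S5.3 Attainment of the gap

We straighten the boundary by making the test conservative at variances other than that of $Q_u$. Let $\sigma_u^2=\mathrm{Var}_{Q_u}Z$. Repeat Section S5.1 with
$$z(M)=z\Big\{1+\tfrac18\big(\sigma^2(M)/\sigma_u^2-1\big)^2\Big\}\ \ge z .$$
All estimates are uniform in $\sigma_u$, which stays in a compact subset of $(0,\infty)$. We obtain a valid smooth test $\psi'$, with boundary $b'$ and $\alpha_{Q_u}(\psi')=\varrho+O(n^{-3})$.

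By (S.2), $\sigma_{u+t}^2/\sigma_u^2=1+\varepsilon\sqrt v\,t_1+O(\varepsilon^2)$ for bounded $t$. Lemma S2 therefore gives
$$\alpha_{Q_{u+t}}(\psi^\star)-\alpha_{Q_{u+t}}(\psi')=\phi(z)\,\varepsilon^2zv\,t_1^2/8+O(\varepsilon^3).$$

On the other hand, Taylor's theorem gives $b'-b=\Pi(y)+O(\varepsilon^3(1+|y|^3))$. Here $\Pi$ is a polynomial of degree at most two, whose coefficients have norm $\|\Pi\|=O(\varepsilon)$. By (S.3) and (S.6), the same size difference equals
$$\phi(z)\int\Pi(y)\,\phi_{K-1}(y-u-t)\,dy+o(\|\Pi\|)+O(\varepsilon^3).$$
Gaussian convolution is invertible on polynomials of degree at most two. Comparing the two expressions yields, coefficient by coefficient,
$$\Pi(y)=\frac{\varepsilon^2zv}8\{(y_1-u_1)^2-1\}+o(\varepsilon^2).$$

By (S.19), $b'-\ell=o(\varepsilon^2)(1+|y|^3)$. The calculation in (S.21) then gives $D(\psi')=o(\tau/n^2)$. So (S.20) gives $I(\psi^\star)-I(\psi')\sim D(\psi^\star)$, which proves (4).

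For part 2, Lemma S1 gives
$$\varrho=1-\Phi(b_0)+\varepsilon\gamma(z^2-1)\phi(z)/6+O(\varepsilon^2),$$
so $b_0=z+\varepsilon\gamma(z^2-1)/6+O(\varepsilon^2)$. Also $|u|^2\to\theta^2z^2v/4$, by (S.18). Substitute these into (S.4) and (S.22), and use (4), to obtain (5).

### S5.4 Optimality at most nearby alternatives

Let $\psi$ have level $\varrho$, and put
$$F(u)=\varrho-\alpha_{Q_u}(\psi)+n^{-r}\in[n^{-r},2].$$
Recall that $u_0=t+\tau\nabla b(0)$ is a translate of $t$. By (S.9) and (S.12),
$$I(\psi^\star)-I(\psi)\le-cF(u_0)+Cn^{-1/4}\max_{j\in J}F(u_0+\mu j)+Cn^{-r}.$$
Suppose that
$$\max_{j\in J}F(u_0+\mu j)\le n^{1/8}F(u_0).\tag{S.23}$$
Then the right side is at most $Cn^{-r}$. By (S.7), the relative gain is at most $C\tau n^{-r}\le n^{1-r}$. It remains to bound the measure of the set where (S.23) fails.

Differentiating (S.6) shows that the derivatives of $F$ of each order are bounded on bounded sets, uniformly in $n$ and $\psi$. Partition the range of $u_0$ into cubes of side $l\asymp n^{-1/16}$. On each doubled cube, $F$ is within $n^{-r}/2$ of its Taylor polynomial $F_0$ of degree $16r$. So $F_0/F\in[1/2,3/2]$ there.

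On any line, $F_0$ has at most $16r$ intervals of monotonicity. Hence $\log F_0$ has total variation $O(\log n)$ along any segment in the doubled cube. Integrating along lines parallel to $j$,
$$\int_{\rm cube}|\log F_0(u+\mu j)-\log F_0(u)|\,du\le C\mu\,l^{K-2}\log n .$$
Where (S.23) fails, one of these integrands exceeds $\frac18\log n-\log3$. By Markov's inequality, this happens on a fraction $O(\mu/l)=O(n^{-1/16})$ of each cube. ∎

## S6 Proof of Proposition 3.6

Let $\nu_n(A)=\mathbb E_Q[(1-\psi);H_n\in A]$. Then
$$g_n(\psi,e)=\frac1{\lambda\sqrt n}\log\int e^{\lambda\sqrt n\,e\cdot x}\,\nu_n(dx).$$
Along any subsequence, extract a further one on which $\nu_n$ converges weakly. The limit is dominated by $N(0,I)$ and has mass at least $1-\varrho$. Let $\mathcal C$ be the closed convex hull of its support.

Each neighborhood of a point of that support has $\nu_n$-mass bounded below. Hence $\liminf g_n(\psi,e)\ge\sup_{x\in\mathcal C}e\cdot x$. By tightness, $g_n$ is uniformly bounded below, so Fatou's lemma applies to the spherical average.

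The set $\mathcal C$ has Gaussian measure at least $1-\varrho$. Since the Gaussian density decreases strictly with the radius, its volume is at least that of the centered ball of radius $\chi$, and strictly larger unless $\mathcal C$ is that ball. Urysohn's inequality [24] says that the spherical average of the support function of a convex set is at least the radius of the ball of equal volume. This proves the lower bound.

For WP, $\mathcal C$ is an ellipsoid $\{x^\top V^{-1}x\le\text{const}\}$, so the bound is strict unless $V$ is a multiple of $I$.

For EL, acceptance implies that $H_n$ is bounded, as in Section S3.2. Fix a small $\eta>0$. Outside an event of probability at most $e^{-cn}$, the empirical second-moment matrix $W_n$ is within $\eta$ of $I$. There the statistic is $H_n^\top W_n^{-1}H_n+O(\varepsilon)$ for bounded $H_n$, so acceptance implies $|H_n|\le(1+\eta)\chi$ for large $n$. The exceptional event contributes at most $e^{C\sqrt n-cn}$ to the integral. Thus $\limsup_n\sup_eg_n(\mathrm{EL},e)\le\chi$. The lower bound applies to EL because its size tends to $\varrho$ [20]. ∎
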